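# A Sharp Retrieval Ceiling for Multiple Kernel Similarity and Late Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online Multiple Kernel Similarity (OMKS) learning compares two images within each modality and adds up the scores. We ask how well such a similarity can retrieve a class when kernels, training data and computation are unlimited. We treat all late fusion rules, allowing an arbitrary score in each modality and an arbitrary monotone combination that may change with the query. Suppose that the modalities are independent, that there are $k$ equally likely classes, and that each modality has vanishing influence on the class. We prove that the top $t$ fraction of the ranking contains, on average, at most $1-(1-t)^k+o(1)$ of the query's class, and that the triplet error is at least $1/(2k+2)-o(1)$. With many classes, R-precision is at most $1-1/e+o(1)$ and mean average precision is at most $\ln 2+o(1)$. All four bounds are attained in the limit, on classes defined by a linear classifier.

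**Index Terms**—Similarity search, multiple kernel learning, late fusion, mean average precision, influence, correlation inequalities

## 1 Introduction

Retrieval systems often describe an image by several modalities, such as color, texture and shape. They score the database once per modality and then merge the scores. The OMKS method of Xia, Hoi, Jin and Zhao [1] learns both stages. With rich kernels it can represent any score within a modality, so it is natural to expect that enough complementary modalities will make retrieval nearly perfect.

The mistake bounds in [1] compare the learner with the best single kernel, and they leave this expectation untested. We therefore ask: *how well can a class be retrieved if the query and the database image are compared only one modality at a time?*

For independent modalities that share the work of determining the class, the answer is a universal recall curve. It comes from the Harris inequality: sets that are increasing in the same coordinate orders must overlap, whereas classes are disjoint. The difficulty is that every query brings its own orders, and these are correlated with its class. We handle this by releasing a small random set of modalities from the monotonicity constraint. The relaxed optimum is nearly the same for all queries, and it still obeys an approximate Harris inequality.

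Our contributions are the following.

- We prove the recall ceiling $1-(1-t)^k$ and the mean average precision (mAP) ceiling $\ln 2$. The error terms do not depend on the number of modalities or on the sizes of the feature spaces (Theorems 1 and 2). Both ceilings are sharp (Proposition 3).
- Without any assumption on influences, we characterize perfect retrieval and bound two-class retrieval in terms of the best single modality (Propositions 1 and 2).
- We give a task on which the best triplet error tends to $1/2$ for OMKS and to $1/6$ for general late fusion, while one operator on the average kernel has error $0$ (Proposition 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats perfect and nearly perfect retrieval, Section 5 proves the ceilings, Section 6 gives the examples, and Section 7 concludes.

## 2 Related Work

Three lines of research bear on our question.

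### 2.1 Similarity Learning with Multiple Kernels

OMKS [1] and the embedding method of McFee and Lanckriet [2] learn one operator per kernel and sum the results. Huusari et al. [3] also learn blocks that connect different views. It is well known that additive models miss interactions between modalities [4]. Our obstruction is of a different kind, because it occurs for classes that additive scores classify correctly.

### 2.2 Fusion and Its Limits in Retrieval

Monotone aggregation of per-attribute scores is the model of Fagin, Lotem and Naor [5], who study its access cost. It covers linear fusion [6], reciprocal rank fusion [7] and query-adaptive weighting [8]. Bruch et al. [9] compare particular fusion functions. Recent impossibility results for retrieval [10], [11] concern embeddings of limited dimension. Our bounds hold in every dimension and for all monotone rules at once. We know of no earlier sharp bound on the retrieval quality of this family.

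### 2.3 Aggregation Theory

Fishburn and Rubinstein [12], following Mirkin, showed that Arrow-type axioms force an aggregate of equivalence relations to be an intersection. Proposition 1 is in that spirit. Quantitative impossibility theorems are known for preferences [13] and classifications [14]. They concern the consistency of an aggregate of supplied opinions, whereas our scores may be designed for the target classes.

The search for a sharp constant under a low-influence hypothesis follows the Majority Is Stablest theorem [15]. Our tools are the Harris inequality [16], the Margulis–Russo formula and the entropy method (see [17] for both), and a block argument of Peres [18].

## 3 Preliminaries

### 3.1 OMKS and Late Fusion

An image is a point of a finite set $X=X_1\times\dots\times X_m$, with one coordinate per modality. After collecting the kernels that use the same modality and absorbing their weights, the output of OMKS takes the form

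$$f(q,p)=\sum_{i=1}^m S_i(q_i,p_i).\tag{1}$$

A *late fusion* is any similarity

$$f(q,p)=F_q\big(S_1(q_1,p_1),\dots,S_m(q_m,p_m)\big),\tag{2}$$

where the $S_i$ are arbitrary real functions and each $F_q$ is nondecreasing in every argument. The rule $F_q$ may depend on the whole query.

We call $u:X\to\mathbb R$ *$q$-increasing in $i$* if, with the other coordinates fixed, it is a nondecreasing function of $S_i(q_i,x_i)$. This property depends on $q$ only through $q_i$.

### 3.2 Data and Performance Measures

Queries and database images are drawn independently from a product distribution $\mu$ with full support. An image $x$ has label $y=j\in[k]$ with probability $\pi_j(x)$. We assume $k\ge2$ and $\mathbb E\pi_j=1/k$. Inner products and norms are those of $L^2(\mu)$, and $\mathbb E_i$ averages over coordinate $i$.

The labeling has *influence at most* $\eta>0$ if

$$\tfrac k2\,\mathbb E|\pi_j-\mathbb E_i\pi_j|\le\eta\qquad\text{for all }i,j.\tag{3}$$

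For deterministic labels, this says that resampling one modality moves a random member of a class out of that class with probability at most $\eta$.

Rank the database by $f(q,\cdot)$, breaking ties at random. Let $u_{q,t}(p)$ be the probability that $p$ lies in the top $t$ fraction. Then $0\le u_{q,t}\le1$ and $\mathbb Eu_{q,t}=t$. For a late fusion, $u_{q,t}$ is $q$-increasing in every coordinate. The recall of class $j$ at depth $t$ is

$$R_{q,j}(t)=k\langle u_{q,t},\pi_j\rangle\le\min(1,kt),$$

and the precision is $R_{q,j}(t)/(kt)$. Write $\bar R(t)$ for the mean of $R_{q,y}(t)$ over a labeled query $(q,y)$. The *R-precision* is $\bar R(1/k)$.

Average precision is the area under the precision–recall curve. For $R=R_{q,y}$, integration by parts gives

$$\mathrm{AP}=\int_0^1\frac{R(t)}{kt}\,dR(t)=\frac1{2k}+\frac k2\int_0^1\Big(\frac{R(t)}{kt}\Big)^2dt.\tag{4}$$

Its mean over queries is the mAP.

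The *triplet error* $\mathrm{err}(f)$ is the probability that a random image $p^-$ outside the query's class is ranked above a random image $p^+$ inside it. The mean depth of $p^+$ is the probability that a random image is ranked above it, so

$$\int_0^1\big(1-\bar R(t)\big)\,dt=\frac1{2k}+\frac{k-1}k\,\mathrm{err}(f).\tag{5}$$

### 3.3 Two Known Inequalities

Put $\Delta_iu=\mathbb E[u\mid x_1,\dots,x_i]-\mathbb E[u\mid x_1,\dots,x_{i-1}]$, so that $\mathrm{Cov}(u,w)=\sum_i\langle\Delta_iu,\Delta_iw\rangle$. By independence, if $u$ is $q$-increasing in $i$, then so is $\Delta_iu$. Two nondecreasing functions of one real variable have nonnegative covariance. Conditioning on $x_1,\dots,x_{i-1}$ therefore gives

$$\langle\Delta_iu,\Delta_iw\rangle\ge0\quad\text{if }u\text{ and }w\text{ are }q\text{-increasing in }i.\tag{6}$$

Summing over $i$ gives the Harris inequality.

We also use the modified logarithmic Sobolev inequality [17, Theorem 6.6]. Let $Z$ be a function of independent variables, and let $Z_i$ be any function of all but the $i$th. With $\varphi(z)=e^z-z-1$, every real $\lambda$ satisfies

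$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb Ee^{\lambda Z}\ln\mathbb Ee^{\lambda Z}\le\sum_i\mathbb E\big[e^{\lambda Z}\varphi(\lambda(Z_i-Z))\big].\tag{7}$$

## 4 Perfect and Nearly Perfect Retrieval

### 4.1 Perfect Retrieval

This subsection needs no distribution. Given a partition of $X$ into classes, call $f$ *perfect* if $f(q,p^+)>f(q,p^-)$ whenever $p^+$ is in the class of $q$ and $p^-$ is not.

**Proposition 1:** A perfect late fusion exists if and only if every class is a box $A_1\times\dots\times A_m$ and, in each modality, any two sides of these boxes are nested or disjoint.

*Proof:* Let $f$ be perfect, and let $q,p$ belong to a class $A$. Obtain $q'$ from $q$ by replacing $q_i$ with $p_i$. Define $z$ by setting $z_i=p_i$ and choosing $z_l$ to maximize $S_l(q_l,\cdot)$ for $l\ne i$. Monotonicity gives
$$f(q,z)\ge f(q,p),\qquad f(q',z)\ge f(q',q').$$
So $z$ lies both in $A$ and in the class of $q'$, and hence $q'\in A$. A set closed under these replacements is a box.

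Given $v\in A_i$, choose $q\in A$ with $q_i=v$. Comparing images that differ from $q$ only in coordinate $i$ shows that $S_i(v,a)>S_i(v,b)$ for $a\in A_i$ and $b\notin A_i$. Thus all sides containing $v$ are superlevel sets of $S_i(v,\cdot)$, and they are nested.

Conversely, let $S_i(v,a)$ count the sides in modality $i$ that contain both $v$ and $a$. Each side containing $v$ is then a superlevel set of $S_i(v,\cdot)$. Let $F_q$ indicate that all $m$ scores reach the levels defining the box of $q$. □

Two boxes that partition $X$ have disjoint sides in some modality. With two classes, perfect retrieval therefore requires one modality to determine the class.

### 4.2 Two Classes

This conclusion is stable, with a constant that does not depend on $m$.

**Proposition 2:** Let $k=2$, and let $\beta=\min_i\mathbb E\min_j\Pr(y=j\mid x_i)$ be the Bayes error of the best single modality. Every late fusion satisfies
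$$\bar R(t)\le t+\sqrt{t(1-t)(1-\beta)}.$$
In particular, R-precision $1-\varepsilon$ requires $\beta\le4\varepsilon$.

*Proof:* Let $h=\pi_1-\pi_2$, and let $\sigma=+1$ or $-1$ according as the query has class 1 or 2. Then
$$R_{q,y}(t)-t=\sum_i\langle\Delta_iu_{q,t},\sigma\Delta_ih\rangle.$$
Consider the closed convex cone of functions $g(x_1,\dots,x_i)$ that are $q$-increasing in $i$ and satisfy $\mathbb E_ig=0$. Let $g_\pm$ be the projections of $\pm\Delta_ih$ onto this cone, and let $a_\pm(i,q_i)$ be their norms. By (6), $\langle g_+,g_-\rangle\ge0$, so
$$a_+^2+a_-^2=\langle\Delta_ih,g_+-g_-\rangle\le\|\Delta_ih\|\sqrt{a_+^2+a_-^2}.$$
Hence $a_+^2+a_-^2\le\|\Delta_ih\|^2$. Conditioning on $q_i$ gives $\mathbb E\,a_\sigma(i,q_i)^2\le(1-\beta)\|\Delta_ih\|^2$.

The function $\Delta_iu_{q,t}$ lies in the cone, so its inner product with $\sigma\Delta_ih$ is at most $\|\Delta_iu_{q,t}\|\,a_\sigma(i,q_i)$. Apply the Cauchy–Schwarz inequality, using $\mathrm{Var}(u_{q,t})\le t(1-t)$ and $\|h\|\le1$. The last claim is the case $t=1/2$. □

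## 5 Theoretical Analysis

Fix a late fusion and a labeling of influence at most $\eta$, and put
$$\delta=(\eta\ln k)^{1/6}.$$
Both theorems below are trivial for $\delta\ge1$, so assume $\delta<1$.

For $D\subseteq[m]$, let $\phi_{j,t}(q,D)$ be the maximum of $k\langle u,\pi_j\rangle$ over all $u:X\to[0,1]$ that have mean $t$ and are $q$-increasing in every $i\notin D$. This is the value of a feasible bounded linear program, and it is continuous in $t$. It is nondecreasing in $D$ and does not depend on $q_i$ for $i\in D$. Moreover,

$$R_{q,j}(t)\le\phi_{j,t}(q,D)\le\min(1,kt).\tag{8}$$

Choose $D$ at random in two steps. Draw $\alpha$ uniformly from $[0,\delta^4]$, and then include each coordinate independently with probability $\alpha$. Define

$$\Phi_{j,t}(q)=\mathbb E_D\,\phi_{j,t}(q,D),\qquad c_j(t)=\mathbb E_{q\sim\mu}\,\Phi_{j,t}(q).$$

The curve $c_j$ averages over queries of all classes. The first lemma shows that the queries of class $j$ do little better.

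**Lemma 1:** For all $j$ and $t$,
$$\mathbb E\big[(R_{q,j}(t)-c_j(t))_+\mid y=j\big]\le3\delta.$$

*Proof:* Omit the indices $j,t$ from $\phi$, $\Phi$ and $c$. Put $\Phi_i(q)=\mathbb E_D\phi(q,D\cup\{i\})$, which does not depend on $q_i$, and let $g_i=\Phi_i-\Phi\ge0$.

If $u$ is feasible for $D\cup\{i\}$, then $\mathbb E_iu$ is feasible for $D$. By (3),
$$k\langle u-\mathbb E_iu,\pi_j\rangle=k\langle u,\pi_j-\mathbb E_i\pi_j\rangle\le k\,\mathbb E(\pi_j-\mathbb E_i\pi_j)_+\le\eta.$$
Hence $g_i\le\eta$.

For fixed $q$, let $\psi(\alpha)=\mathbb E[\phi(q,D)\mid\alpha]\in[0,1]$. The Margulis–Russo formula gives
$$\psi'(\alpha)=\sum_i\mathbb E\big[\phi(q,D\cup\{i\})-\phi(q,D\setminus\{i\})\mid\alpha\big].$$
Since $\phi(q,D\setminus\{i\})\le\phi(q,D)$, averaging over $\alpha$ yields $\sum_ig_i\le\delta^{-4}$. Thus, at every $q$,
$$\sum_ig_i^2\le\nu:=\eta\delta^{-4}.$$

Let $G(\lambda)=\ln\mathbb E_{q\sim\mu}e^{\lambda(\Phi-c)}$. Since $\varphi(z)\le z^2$ on $[0,1]$, inequality (7) gives $\lambda G'-G\le\lambda^2\nu$ for $0<\lambda\le1/\eta$. Equivalently, $(G/\lambda)'\le\nu$. As $G/\lambda\to0$ at $0$, we obtain $G(\lambda)\le\lambda^2\nu$ on this range.

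The law of $q$ given $y=j$ has density $k\pi_j\le k$. By Jensen's inequality,
$$\exp\big(\lambda\,\mathbb E[(\Phi-c)_+\mid y=j]\big)\le1+ke^{\lambda^2\nu}\le k^2e^{\lambda^2\nu}.$$
Take $\lambda=(\ln k)/\delta$, which is allowed because $\lambda\eta=\delta^5<1$. The conditional expectation is then at most $2(\ln k)/\lambda+\lambda\nu=3\delta$. Now apply (8). □

The second lemma shows that the released coordinates do little damage to the Harris inequality.

**Lemma 2:** For all $t_1,\dots,t_k\in[0,1]$,
$$\frac1k\sum_jc_j(t_j)\le1-\prod_j(1-t_j)+4\delta.$$

*Proof:* We first arrange the classes in $r=\min(k,\lceil1/\delta\rceil)$ groups. Give a group $J$ the weight $\min(1,\sum_{j\in J}t_j)$. Start from singletons and repeatedly merge the two lightest groups.

Suppose there are $n$ groups and the two smallest weights are $\tau\le\tau'$. The merge lowers the product of the numbers $1-\text{weight}$ by at most
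$$\tau\tau'(1-\tau')^{n-2}\le\tau'^2(1-\tau')^{n-2}\le\binom n2^{-1}.$$
If any merge occurs, these losses sum to at most $2/r\le2\delta$. So the final groups $J_1,\dots,J_r$ have weights satisfying

$$\prod_l(1-\tau_l)\ge\prod_j(1-t_j)-2\delta.\tag{9}$$

Fix $q$, and draw independent copies $D_1,\dots,D_r$ of $D$. For $j\in J_l$, let $u_j$ attain $\phi_{j,t_j}(q,D_l)$, chosen as a function of $D_l$ alone. Define
$$w_l=\max_{j\in J_l}u_j,\qquad Q_l=\prod_{h\le l}(1-w_h),\qquad Q_0=1.$$
Because $\sum_j\pi_j=1$,

$$\frac1k\sum_l\sum_{j\in J_l}\phi_{j,t_j}(q,D_l)=\mathbb E\sum_ju_j\pi_j\le\mathbb E\max_lw_l\le1-\mathbb EQ_r.\tag{10}$$

Here and in the covariances below, the expectation is over the database image.

Write $D_{<l}=D_1\cup\dots\cup D_{l-1}$. The function $w_l$ is $q$-increasing outside $D_l$, and $-Q_{l-1}$ is $q$-increasing outside $D_{<l}$. Also $\mathrm{Var}(w_l)\le\mathbb Ew_l\le\tau_l$ and $\mathrm{Var}(Q_{l-1})\le1/4$. By (6) and the Cauchy–Schwarz inequality,
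$$\mathrm{Cov}(w_l,Q_{l-1})\le\sqrt{\tau_l}\Big(\sum_{i\in D_l}\|\Delta_iQ_{l-1}\|^2\Big)^{1/2}+\frac12\Big(\sum_{i\in D_{<l}}\|\Delta_iw_l\|^2\Big)^{1/2}.$$

The set $D_l$ is independent of the random function $Q_{l-1}$, and $D_{<l}$ is independent of $w_l$. They contain a given coordinate with probability at most $\delta^4$ and $r\delta^4$, respectively. By Jensen's inequality, the right side has mean at most
$$\tfrac12\delta^2\sqrt{\tau_l}+\tfrac12\delta^2\sqrt{r\tau_l}\le\delta^2\sqrt{r\tau_l}.$$

Let $b_l$ be the mean of $\mathbb EQ_l$ over the random sets. From $Q_l=(1-w_l)Q_{l-1}$ we get
$$b_l\ge(1-\tau_l)b_{l-1}-\delta^2\sqrt{r\tau_l}.$$
Put $\omega_l=\prod_{h>l}(1-\tau_h)\le1$. The sum $\sum_l\tau_l\omega_l$ telescopes and is at most 1, so $\sum_l\sqrt{\tau_l}\,\omega_l\le\sqrt r$. Unrolling the recursion gives
$$b_r\ge\prod_l(1-\tau_l)-r\delta^2\ge\prod_l(1-\tau_l)-2\delta.$$
Combine this with (9) and (10), and average over $q$. □

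**Theorem 1:** For independent modalities and $k$ equally likely classes of influence at most $\eta$, every late fusion satisfies
$$\bar R(t)\le1-(1-t)^k+7(\eta\ln k)^{1/6}\qquad\text{for all }t\in[0,1],$$
and
$$\mathrm{err}(f)\ge\frac1{2(k+1)}-14(\eta\ln k)^{1/6}.$$

*Proof:* Lemma 1 gives $\bar R(t)\le\frac1k\sum_jc_j(t)+3\delta$. Apply Lemma 2 with every $t_j=t$ to obtain the first bound. Then (5) yields
$$\frac1{2k}+\frac{k-1}k\,\mathrm{err}(f)\ge\frac1{k+1}-7\delta,$$
which implies the second. □

**Remark.** At $t=1/k$ the ceiling is $1-(1-1/k)^k$. It equals $3/4$ for two classes and decreases to $1-1/e$. The proof uses the rule $F_q$ only through (8), so the theorem holds even if that rule is also told the query's class.

Average precision is convex in the recall curve by (4), so a bound on mean recall does not give the sharp bound on mAP. We use Lemma 2 at a different depth for each class.

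**Theorem 2:** Under the assumptions of Theorem 1, every late fusion satisfies
$$\mathrm{mAP}\le\ln2+\frac3{\sqrt k}+11(\eta\ln k)^{1/12}.$$

*Proof:* We first replace $R_{q,j}$ by $c_j$ in (4). With $s=kt$, both $R_{q,j}(t)/s$ and $c_j(t)/s$ lie in $[0,\min(1,1/s)]$. By Lemma 1, the conditional mean of the difference of their squares is at most
$$2\min(1,1/s)\min(1,3\delta/s)\le2\min(1,1/s)\sqrt{3\delta/s}.$$
Half the integral of this over $s>0$ is $4\sqrt{3\delta}\le7\sqrt\delta$. Therefore

$$\mathrm{mAP}\le\frac1{2k}+7\sqrt\delta+\frac12\sum_j\int_0^1\Big(\frac{c_j(t)}{kt}\Big)^2dt.\tag{11}$$

For a precision level $\gamma\in(0,1)$, let $t_j$ be the largest $t\in[0,1]$ with $c_j(t)\ge\gamma kt$, and put $\rho(\gamma)=\gamma\sum_jt_j$. Integrating over level sets bounds the last term of (11) by $\int_0^1\rho(\gamma)\,d\gamma$. We also have
$$\rho\le\frac1k\sum_jc_j(t_j)\le1,\qquad t_j\le\frac1{k\gamma}.$$

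Since $1-t\ge e^{-t}(1-t^2)$ on $[0,1]$ and $\sum_jt_j=\rho/\gamma$,
$$\prod_j(1-t_j)\ge e^{-\rho/\gamma}\Big(1-\sum_jt_j^2\Big)\ge e^{-\rho/\gamma}-\frac1{ek\gamma}.$$
The last step uses $se^{-s}\le1/e$. Lemma 2 now gives
$$\rho\le1-e^{-\rho/\gamma}+\zeta,\qquad\zeta=4\delta+\frac1{ek\gamma}.$$

Let $\rho_*(\gamma)$ be the positive solution of $\rho_*=1-e^{-\rho_*/\gamma}$. The right side is concave and vanishes at $0$, so its slope at $\rho_*$ is at most 1. That is, $e^{-\rho_*/\gamma}\le\gamma$. If $z=\rho-\rho_*$ is positive, then $z\le1$ and
$$\zeta\ge z-e^{-\rho_*/\gamma}(1-e^{-z/\gamma})\ge\int_0^z(1-e^{-w/\gamma})\,dw\ge\int_0^z(1-e^{-w})\,dw\ge\frac{z^2}3.$$
Hence $\rho\le\rho_*+\sqrt{12\delta}+\sqrt{3/(ek\gamma)}$.

The decreasing curve $\rho_*(\gamma)$ is parametrized by $\rho_*=1-e^{-s}$ and $\gamma=(1-e^{-s})/s$ for $s>0$. The area under it is Frullani's integral:
$$\int_0^1\rho_*\,d\gamma=\int_0^1\gamma\,d\rho_*=\int_0^\infty\frac{e^{-s}-e^{-2s}}s\,ds=\ln2.$$
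Substitute in (11), and use $7+\sqrt{12}<11$ and $\frac1{2k}+2\sqrt{3/(ek)}<3/\sqrt k$. □

## 6 Examples

### 6.1 The Ceilings Are Attained

Let the modalities be $m=kn$ independent uniform signs, split into blocks $B_1,\dots,B_k$ of size $n$. Put $G_j(x)=n^{-1/2}\sum_{i\in B_j}x_i$. Label $x$ by the index of its largest $G_j$, breaking ties uniformly. The classes are equally likely by symmetry.

**Proposition 3:** Fix $k$ and let $n\to\infty$. The influence of this labeling tends to $0$, and there is a late fusion with
$$\bar R(t)\to1-(1-t)^k,\qquad\mathrm{err}(f)\to\frac1{2(k+1)},\qquad\mathrm{mAP}\to\sum_{l=k}^{2k-1}\frac1l.$$

*Proof:* The vector $(G_1,\dots,G_k)$ converges in law to independent standard normal variables. Resampling one sign can change a $\pi_j$ only if two of the $G_j$ are within $2/\sqrt n$ of each other. This event has vanishing probability, so the influence tends to $0$.

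Take $S_i(q_i,p_i)=p_i$. Let $F_q$ sum the scores in block $B_j$, where $j$ is the first maximizer of $G_j(q)$. With probability tending to 1, this $j$ is the query's label. If $z_t$ is the upper $t$-quantile of the normal law, the limiting recall is
$$k\Pr\big(G_j=\max_lG_l,\ G_j>z_t\big)=\Pr\big(\max_lG_l>z_t\big)=1-(1-t)^k.$$
Bounded convergence in (5) gives the triplet error. In (4) it gives
$$\mathrm{mAP}\to\int_0^1\frac{(1-t)^{k-1}-(1-t)^{2k-1}}t\,dt=\sum_{l=k}^{2k-1}\frac1l.\qquad\square$$

The last sum tends to $\ln2$ as $k\to\infty$. So the main terms of Theorem 1 are optimal for every $k$ and $t$, and the constant $\ln2$ in Theorem 2 is optimal.

### 6.2 OMKS and the Average Kernel

The optimal rule above changes its weights with the query. Fixed weights can do much worse. Let $m$ be odd, let $x$ be uniform on $\{-1,1\}^m$, and let $y(x)=\operatorname{sgn}\sum_ix_i$. We set $\operatorname{sgn}0=0$.

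**Proposition 4:** On this task:

1. Every similarity of the form (1) has triplet error at least $\frac12-2m^{-1/4}$.
2. The least triplet error of a late fusion tends to $1/6$ as $m\to\infty$.
3. The single-kernel algorithm OKS of [1], run with $C\ge1/4$ on the average kernel $\kappa(q,p)=\frac1m\sum_iq_ip_i$, makes at most $m^4$ mistakes on any sequence of correctly labeled triplets.

*Proof:* For part 1, fix $q$ and draw independent uniform images $p,p'$. The variables $Z_i=S_i(q_i,p_i)-S_i(q_i,p'_i)$ are independent and symmetric. Put $T=\sum_iZ_i$ and $\Gamma(q)=\mathbb E[y(p)\operatorname{sgn}T]$. Exchanging $p$ and $p'$ shows that the error at $q$ is $\frac12-y(q)\Gamma(q)$.

Draw $q$ from the positive class and let $d=\sum_iq_i$. Flip a uniformly random set $D$ of $d$ of its positive coordinates. The result $q'$ is uniform on the negative class, so
$$\mathrm{err}(f)=\tfrac12-\tfrac12\,\mathbb E[\Gamma(q)-\Gamma(q')].$$
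The quantity $\Gamma_D=\mathbb E[y(p)\operatorname{sgn}\sum_{i\notin D}Z_i]$ is the same for $q$ and $q'$.

We compare $\Gamma(q)$ with $\Gamma_D$ by the argument of Peres [18]. Generate $D$ by drawing $N=\lfloor(m+d)/(2d)\rfloor\ge m/(4d)$ disjoint random $d$-sets of positive coordinates and selecting one uniformly. Let $W_l$ be the sum of the $Z_i$ over the $l$th set. Given the sets, $W_l$ is symmetric and independent of $T-W_l$, so
$$\mathbb E|\operatorname{sgn}T-\operatorname{sgn}(T-W_l)|=\mathbb E[\operatorname{sgn}T\operatorname{sgn}W_l].$$
These terms sum to at most $\mathbb E|\sum_l\operatorname{sgn}W_l|\le\sqrt N$. Hence $\mathbb E_D|\Gamma(q)-\Gamma_D|\le2\sqrt{d/m}$.

The same bound holds for $q'$, because given $q'$ the set $D$ is a uniform $d$-set of its negative coordinates. Since $\mathbb E\sqrt d\le(\mathbb Ed^2)^{1/4}=m^{1/4}$, part 1 follows.

For part 2, the influence is $O(m^{-1/2})$, so Theorem 1 gives the lower bound. For the upper bound, split the coordinates into blocks of sizes $(m\pm1)/2$ and negate the second block. The label then identifies the larger block sum, and the proof of Proposition 3 applies.

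For part 3, Theorem 1 of [1] shows that, when $\kappa(x,x)=1$ and $C\ge1/4$, OKS makes at most $4\|L-I\|_{HS}^2$ mistakes for any operator $L$ of zero hinge loss. Use the feature map $x/\sqrt m$ and take $L=\frac m2\mathbf 1\mathbf 1^\top$. Its similarity is $\frac12(\sum_iq_i)(\sum_ip_i)$, which has margin at least 1 on every triplet. Finally, $\|L-I\|_{HS}^2=(m^2/2-1)^2+m-1\le m^4/4$. □

**Remark.** On $T$ independent random triplets, the similarity output by OMKS therefore makes at least $(\frac12-2m^{-1/4})T$ mistakes in expectation, whatever kernels it uses within each modality. The operator in part 3 avoids this through the terms $q_ip_l$ with $i\ne l$, which compare different modalities of the two images.

## 7 Conclusions

For independent modalities of vanishing influence, the best possible recall curve of late fusion is $1-(1-t)^k$. With many classes, the best R-precision is $1-1/e$ and the best mAP is $\ln2$. Richer kernels, more triplets and query-adaptive weights cannot raise these values.

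Two assumptions limit the scope of the result. First, some condition such as independence is necessary. If the modalities are many conditionally independent noisy copies of the label, counting agreements retrieves almost perfectly. Our results are therefore consistent with the experiments in [1], whose descriptors are redundant. Second, each modality supplies one score to the fusion rule. A query-adaptive rule given both $p_i$ and $-p_i$ solves the task of Section 6.2.

The error terms in Theorems 1 and 2 are small only for very small influences, and we have not optimized them. We also leave open the exact mAP ceiling for fixed $k$. Finally, Proposition 2 raises the question of whether the sharp ceilings hold whenever each modality alone is uninformative about the class.
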